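\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,booktabs,array,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LS}{\mathrm{LS}}
\def\hat{\widehat}

\begin{document}
\title{Off-Policy Policy Gradient without Bellman Completeness\\ via Tilted Fitted Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitted estimators of an off-policy policy gradient (PG) avoid the exponential variance of importance sampling, but their guarantees rest on Bellman completeness. The known substitutes are a model of the density ratio, a stability condition on the target policy, or linear $Q$ functions for every Markov policy. We show that finite-horizon log-linear policies need none of these. Suppose that their own $Q$ functions are linear, if only on an open set of parameters, and that the data come from an unknown log-linear policy that covers the feature space. Then the gradient at any target can be estimated from $K$ episodes at rate $K^{-1/2}$, with polynomial constants and in polynomial time. The estimator is double fitted iteration with a difference of two soft maxima added to the Bellman backup. The result extends to every product class of policies that is closed under exponential tilting and, if the behavior policy is known, to models in which only the advantages are linear. We also prove that, when optimal actions are unique, realizability forces Bellman completeness for differences of policies. Exponential lower bounds show that neither tilting nor the condition on the behavior policy can be dropped.
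\end{abstract}

\section{Introduction}
Off-policy PG estimation asks for the gradient $\nabla_\theta v_\theta$ of a target policy's value, using episodes collected by a different policy. Ni, Zhang, Ji, Zhang and Wang \cite{ni} proposed Fitted PG estimation (FPG), which regresses $Q^\theta$ and $\nabla_\theta Q^\theta$ backward in time. Their analysis assumes that the linear class $\F$ is closed under the transition operator of every $\pi_\theta$. From this Bellman completeness they deduce that $Q^\theta\in\F$ for all $\theta$, and then that $\nabla_\theta Q^\theta\in\F$.

This paper asks whether the consequence $Q^\theta\in\F$ is enough by itself. It is the assumption of on-policy PG theory \cite{agarwal}, and it concerns only the functions we want to estimate. The evidence so far has been discouraging. Realizability and feature coverage do not prevent exponential error amplification \cite{wang}, and existing positive results require linear $Q$ functions for \emph{all} Markov policies \cite{tk24,tk25,zheng}.

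We show that the answer is yes for log-linear policies, provided the data also come from a log-linear policy. Our estimator, Tilted FPG, changes one line of FPG. It estimates every coordinate of the gradient within $\varepsilon$ from
\[
K=\tilde O\big(G^2(1+\Gamma)^2R^8H^{10}/\varepsilon^2\big)
\]
episodes, after a polynomial burn-in that does not depend on $\varepsilon$. Here $H$ is the horizon, $G$ bounds the score, $R^2$ is the feature coverage constant of \cite{ni}, and $\Gamma$ bounds the \emph{logarithm} of a \emph{one-step} importance ratio. The proof uses the symmetry of a covariance to turn realizability along a family of policies into a statement about arbitrary regression errors. Table \ref{tab} compares the result with earlier ones.

\section{Problem Definitions}
\paragraph{Markov Decision Process}
The MDP has a measurable state space $\mathcal S$, a finite action space $\mathcal A$, horizon $H$ and a known initial distribution $\xi$. Rewards lie in $[0,1]$ and have mean $r_h(s,a)$. We write $(P_hV)(s,a)$ for the expectation of $V(s_{h+1})$ given $(s_h,a_h)=(s,a)$. For a stage policy $\sigma_h$, let $(\sigma_hq)(s)=\sum_a\sigma_h(a|s)q(s,a)$. A Markov policy $\sigma$ has $Q$ functions $Q_h^\sigma=r_h+P_h\sigma_{h+1}Q^\sigma_{h+1}$. All functions at stage $H+1$ are zero.

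\paragraph{Off-Policy Policy Gradient Estimation}
We observe $K$ independent episodes of a Markov behavior policy $\bar\pi$, and $\E$ is the expectation under their law. The family $\pi_\theta$ is differentiable on an open set $\Theta\subseteq\R^m$. Fix a target $\pi=\pi_\theta$ with $Q$ functions $Q^\theta_h$ and value $v_\theta$. We want to estimate $\partial_jv_\theta$ for all $j\in[m]$, where $\partial_j=\partial/\partial\theta_j$.

\paragraph{Notations}
The features $\phi_h:\mathcal S\times\mathcal A\to\R^d$ span the class $\F_h=\{\phi_h^\top w:w\in\R^d\}$. Put $\dot\phi_{j,h}(s)=\sum_a\partial_j\pi_{\theta,h}(a|s)\phi_h(s,a)$. For a stage-$h$ policy $\sigma$, put $\phi_\sigma=\sigma\phi_h$, and define its \emph{tilt} by $w\in\R^d$ as
\[
\sigma[w](a|s)\ \propto\ \sigma(a|s)\exp\big(\phi_h(s,a)^\top w\big).
\]
The \emph{log-linear class} consists of the tilts of the uniform policy, with one parameter $\theta_h\in\R^d$ per stage. The vector $\LS_h[y]$ is the least-squares coefficient of a response $y$ on $\phi_h(s_h,a_h)$ over the $K$ episodes. Inside a response, $r_h$ is the observed reward. The letter $C$ denotes absolute constants.

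\begin{table}[t]
\centering\small
\begin{tabular}{m{2.7cm} m{4.2cm} m{2.4cm} m{3.2cm} m{1.8cm}}
\toprule
Method & Representation & Coverage & Behavior policy & Poly.\ time\\
\midrule
FPG \cite{ni} & Bellman completeness & Features & Arbitrary, unknown & Yes\\
\cite{tk25} (value only) & $Q^\sigma$ linear, all Markov $\sigma$ & Concentrability & Arbitrary, known & Not claimed\\
Theorem \ref{main} & $Q^\sigma$ linear, log-linear $\sigma$ & Features & Log-linear, unknown & Yes\\
Theorem \ref{adv} & Advantage linear, log-linear $\sigma$ & Fisher matrix & Log-linear, known & Yes\\
\bottomrule
\end{tabular}
\caption{\textbf{Conditions for polynomial off-policy estimation.} The last two rows show the log-linear case. The theorems also allow larger classes, up to all Markov policies.}
\label{tab}
\end{table}

\section{Related Work}
FPG \cite{ni} builds on the analysis of fitted evaluation under completeness in \cite{duan}. Kallus and Uehara \cite{kallus} obtain efficient gradient estimates from estimates of the density ratio and its gradient. Occupancy weights can also stabilize soft fitted iteration \cite{laan}. Other guarantees assume that the target's projected Bellman equation is well conditioned \cite{perdomo,amortila}, or that the violation of completeness is limited \cite{zanette}. We impose no such condition on the target.

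Realizability alone is insufficient in general. This is known under feature coverage \cite{wang}, under concentrability \cite{foster}, and for trajectory data when only the target's $Q$ function is realizable \cite{jia}.

The closest positive results assume linear $Q$ functions for all Markov policies. Weisz, Gy\"orgy and Szepesv\'ari \cite{weisz} observed that such an MDP becomes linear once one skips the states at which all actions have nearly equal value. With trajectory data, skipping gives offline optimization \cite{tk24} and evaluation \cite{tk25}. Zheng \cite{zheng} gives a polynomial-time optimization algorithm under the same representation assumption, including a variant for covariance coverage. We borrow from \cite{weisz,tk24} the idea of following the behavior policy where actions are nearly tied. Their skipping policies are not log-linear, so our assumption says nothing directly about them. We replace them with signed combinations of tilts.

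Realizability on a softmax class is standard in on-policy analysis \cite{agarwal}, and its advantage form is the compatible approximation of \cite{sutton}. Karimi and Tan \cite{karimi} prove computational hardness for softmax classes whose features differ from the value features. Golowich and Moitra \cite{golowich} differentiate a Bellman backup to obtain further linear functions, starting from completeness. We differentiate too, starting from realizability.

\section{Assumptions}
The first assumption is the boundedness condition of \cite{ni}, where $R^2$ is called $C_1d$.
\begin{assumption}[Boundedness]\label{bound}
Each $\Sigma_h=\E[\phi_h\phi_h^\top]$ is invertible, and $\phi_h^\top\Sigma_h^{-1}\phi_h\le R^2$ everywhere. Moreover $|\partial_j\pi_{\theta,h}|\le G\pi_{\theta,h}$ for all $j$, $h$ and $\theta\in\Theta$.
\end{assumption}
Fitted functions and sets of tilts do not depend on the basis of $\F_h$. We therefore take $\Sigma_h=I$ in the analysis. Then $d\le R^2$, $\|w\|\le\|\phi_h^\top w\|_\infty\le R\|w\|$, and $\|\E[\phi_hy]\|\le\|y\|_\infty$.

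\begin{assumption}[Realizability on the Policy Class]\label{real}
There is a class $\Pi=\Pi_1\times\dots\times\Pi_H$ containing every $\pi_\theta$ such that each $\Pi_h$ is closed under tilts, and $Q_h^\sigma\in\F_h$ for all $\sigma\in\Pi$ and $h\in[H]$.
\end{assumption}
For log-linear policies this condition is local.
\begin{proposition}\label{local}
Let Assumption \ref{bound} hold. If the log-linear policies satisfy $Q_h^\theta\in\F_h$ for all $h$ and all $\theta$ in a nonempty open subset of $\R^{dH}$, then the log-linear class satisfies Assumption \ref{real}.
\end{proposition}
For this class, Assumption \ref{real} thus follows from the completeness assumption of \cite{ni}, and also from all-policy realizability. It can hold when both fail. Take arbitrary transitions, features $(1,b(a),c_h(s))$ with $b$ nonconstant, and rewards $r_h=b+c_h-P_hc_{h+1}$. Log-linear policies then ignore the state, and their $Q$ functions equal $b+c_h$ plus a constant. Completeness would require $P_hc_{h+1}\in\F_h$. All-policy realizability would require $\F_h$ to contain the whole range of $P_h$, whose dimension can be arbitrarily large.

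The last assumption links the data to the class. Let $M_h^\sigma=\E[\phi_h(s_h,a_h)\phi_{\sigma_{h+1}}(s_{h+1})^\top]$.
\begin{assumption}[Anchor]\label{anchor}
We are given a policy $\pi^0\in\Pi$ such that (i) $\|M_h^{\pi^0}\cdots M_{k-1}^{\pi^0}\|\le B$ for all $h\le k\le H$, where $B\ge1$, and (ii) $e^{-\Gamma}\pi^0_h\le\pi_h\le e^{\Gamma}\pi^0_h$ for all $h$.
\end{assumption}
On-policy projected iteration is stable \cite{tvr}, so a rough copy of the behavior policy is an anchor.
\begin{proposition}\label{clone}
Part (i) holds with $B=1$ if $\pi^0=\bar\pi$. It holds with $B=3$ if $\E\|\pi^0_h(\cdot|s_h)-\bar\pi_h(\cdot|s_h)\|_1\le1/(R^2H)$ for all $h$.

Suppose that, in the learner's coordinates, $\|\phi_h\|\le L$, and that $\bar\pi$ and $\pi$ are log-linear with stage parameters of norm at most $D$. Then $C(1+LD)^2R^8H^4\log(2H/\delta)$ held-out episodes suffice to compute, in polynomial time and with probability $1-\delta$, an anchor with $B=3$ and $\Gamma\le4LD$.
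\end{proposition}

\section{Algorithm}
\subsection{The Tilted Bellman Backup}
FPG backs up a fitted function $\phi_h^\top w$ through its mean $\phi_{\pi_h}^\top w$. For $T>0$ we use instead
\begin{equation}\label{backup}
V_h^T(w)(s)=\phi_{\pi_h}(s)^\top w+\frac1T\log\frac{\sum_a\pi_h^0(a|s)\,e^{T\phi_h(s,a)^\top w}}{\sum_a\pi_h(a|s)\,e^{T\phi_h(s,a)^\top w}}.
\end{equation}
The added term is at most $\Gamma/T$ in absolute value, but it can change the derivative by order one:
\begin{equation}\label{grad}
\nabla_wV_h^T(w)=\phi_{\pi_h}-\phi_{\pi_h[Tw]}+\phi_{\pi^0_h[Tw]}.
\end{equation}
This derivative determines how errors propagate. Where one action is clearly best, the two tilts nearly cancel, and errors propagate under the target. Where all actions are tied, the first two terms cancel, and errors propagate under the anchor.

\subsection{Tilted Double Fitted Iteration}
The gradient Bellman equation of \cite{ni} reads
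\begin{equation}\label{gb}
\partial_jQ_h^\theta=P_h\big[(\partial_j\pi_{h+1})Q^\theta_{h+1}\big]+P_h\pi_{h+1}\partial_jQ_{h+1}^\theta .
\end{equation}
So $\partial_jQ^\theta$ is the $Q$ function of $\pi$ for another reward, and $\|\partial_jQ_h^\theta\|_\infty\le GH^2$. Algorithm \ref{alg} applies \eqref{backup} to both recursions. If $\pi^0=\pi$, it is FPG without a ridge penalty.

\begin{algorithm}[h]
\caption{Tilted FPG}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} data, target $\pi$, anchor $\pi^0$, parameters $T,T'$.
\For{$h=H,\dots,1$}
\State $\hat w_h=\LS_h\big[r_h+V^T_{h+1}(\hat w_{h+1})(s_{h+1})\big]$
\State $\hat z_h^j=\LS_h\big[\dot\phi_{j,h+1}(s_{h+1})^\top\hat w_{h+1}+V_{h+1}^{T'}(\hat z^j_{h+1})(s_{h+1})\big]$ for $j\in[m]$
\EndFor
\State \textbf{Return} $\hat g_j=\E_{s\sim\xi}\big[\dot\phi_{j,1}(s)^\top\hat w_1+\phi_{\pi_1}(s)^\top\hat z_1^j\big]$ for $j\in[m]$.
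\end{algorithmic}
\end{algorithm}

\paragraph{Runtime Complexity}
Apart from the final average over $\xi$, the algorithm uses $O(KHmd(d+|\mathcal A|))$ operations. It reads only one-step transitions.

\section{Main Results}
\subsection{Finite-Sample Error Bound}
Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Put $\iota=\log(4KHm/\delta)$ and
\begin{equation}\label{par}
\alpha=C_0R\sqrt{\frac\iota K},\qquad \Lambda=5RBH^2+2\Gamma R^2B^2H^3,\qquad T=\frac1{2R^2B^2H^3\alpha},\qquad T'=\frac{T}{3GRBH}.
\end{equation}

\begin{theorem}[Finite Sample Guarantee]\label{main}
Let Assumptions \ref{bound}, \ref{real} and \ref{anchor} hold, and let $K$ be large enough that $5RB\Lambda\alpha\le1$. With probability at least $1-\delta$, Algorithm \ref{alg} satisfies $\|\phi_h^\top\hat w_h-Q_h^\theta\|_\infty\le H\Lambda\alpha$ for all $h$, and
\[
\max_{j\in[m]}|\hat g_j-\partial_jv_\theta|\ \le\ 6GRBH^2\Lambda\alpha\ \le\ C\,G(1+\Gamma)B^3R^4H^5\sqrt{\frac\iota K}.
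\]
\end{theorem}
With Propositions \ref{local} and \ref{clone}, this gives the sample size stated in the introduction. The bound contains no density ratio of states and does not depend on $|\mathcal S|$ or $|\mathcal A|$. Taking $\Pi$ to be all Markov policies covers any policy parameterization and any known behavior policy with $\Gamma<\infty$.

The main difficulty is that realizability constrains the backups of true $Q$ functions, whereas a regression error $x\in\R^d$ points in an arbitrary direction. Let $w$ be the coefficient of a true $Q$ function. The identity
\begin{equation}\label{sym}
\frac{d}{dt}\,\phi_{\sigma[tw]}^\top x=\mathrm{Cov}_{\sigma[tw]}\big(\phi^\top w,\phi^\top x\big)=\frac{d}{d\tau}\,\phi_{\sigma[tw+\tau x]}^\top w\,\Big|_{\tau=0}
\end{equation}
exchanges the two roles. On the right, $x$ perturbs the policy and the function being backed up is a true $Q$ function, so the backup is linear. By \eqref{grad}, our backup propagates an error as the anchor does, plus two integrals of \eqref{sym}, plus a quadratic remainder. The integrals are represented exactly. The remainder is smaller than the sampling noise for the value of $T$ in \eqref{par}.

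\subsection{Compatible Function Approximation}
With full trajectories and a known behavior policy, state values need not be linear. Take $\pi^0=\bar\pi\in\Pi$, and center the features so that $\phi_{\bar\pi_h}=0$. Centering does not change tilts, and it makes $\Sigma_h$ a Fisher matrix. Replace the responses in lines 3 and 4 of Algorithm \ref{alg} by
\begin{equation}\label{traj}
Y_h=\sum_{k\ge h}r_k+\sum_{k>h}V_k^T(\hat w_k)(s_k),\qquad
Y_h^j=\sum_{k>h}\big[\dot\phi_{j,k}^\top\hat w_k+V_k^{T'}(\hat z_k^j)\big](s_k),
\end{equation}
and let $\hat g_j$ be the sample mean of $Y_0^j$. Without the logarithmic term, $Y_h$ is the corrected return of \cite{harut}.

\begin{theorem}[Linear Advantages Suffice]\label{adv}
Let Assumptions \ref{bound} and \ref{anchor} hold for the centered features, with $\pi^0=\bar\pi$ and $B=1$. Weaken Assumption \ref{real} to require only that each $Q_h^\sigma$ be an element of $\F_h$ plus a function of the state. Use \eqref{par} with $\alpha=C_0R\sqrt{H\iota/K}$. If $5R\Lambda\alpha\le1$, then with probability at least $1-\delta$,
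\[
\max_{j\in[m]}|\hat g_j-\partial_jv_\theta|\le12\,GRH^2\Lambda\alpha .
\]
\end{theorem}
For log-linear policies, the hypothesis says exactly that each advantage function is linear in the score $\nabla_{\theta_h}\log\pi_{\theta,h}$.

\subsection{Realizability Implies Completeness for Policy Differences}
If optimal actions are never tied, the implication from completeness to realizability has a partial converse.
\begin{theorem}\label{conv}
Let Assumptions \ref{bound} and \ref{real} hold. Suppose that the policies in $\Pi$ have full support, and that the optimal $Q$ function has a unique maximizing action at every state and stage. Then
\[
P_h(\sigma-\sigma')f\in\F_h\qquad\text{for all }f\in\F_{h+1}\text{ and }\sigma,\sigma'\in\Pi_{h+1}.
\]
If one policy in $\Pi$ satisfies Assumption \ref{anchor}(i) with constant $B$, then all of them do with constant $3RHB$.
\end{theorem}
The target can then be its own anchor, so Theorem \ref{main} applies to unmodified FPG with $\Gamma=0$. No lower bound on the action gaps is needed.

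Uniqueness cannot be dropped. Take one state, zero reward, $\phi=1+a$ for $a\in\{0,1\}$, uniform behavior, and $\pi(1)=0.9$. All three assumptions hold, but $M_h^\pi=1.5\cdot1.9/2.5=1.14$. Thus FPG amplifies errors exponentially, while Theorem \ref{main} still applies to Tilted FPG.

\subsection{Lower Bounds}
\begin{theorem}\label{lower}
Let $H\ge2$. In each case below there are two MDPs with the same features, target and known behavior policy, and with $d=3$, $G\le2$, $R\le C$ and $|\log(\pi_h/\bar\pi_h)|\le CH$, such that the following holds. If $K\le2^H/8$, every estimator has $\max_j|\hat g_j-\partial_jv_\theta|\ge1/50$ with probability at least $1/4$ on one of them.
\begin{itemize}
\item[(a)] The log-linear class satisfies Assumption \ref{real}, but does not contain $\bar\pi$.
\item[(b)] A product class contains $\bar\pi$ and all $\pi_\theta$, and has linear $Q$ functions, but is not closed under tilts.
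\end{itemize}
\end{theorem}
In (b), $Q^\theta$ and all its derivatives are linear for every $\theta$. So the completeness assumption of \cite{ni} cannot be reduced to realizability for an arbitrary parameterization.

\section{Conclusion}
For policy classes closed under tilting, the realizability assumption used on-policy also suffices for off-policy gradient estimation, once the class contains the behavior policy. Three limitations remain. Our proofs use exact realizability and give no polynomial tolerance to misspecification. The exponents of $H$ and $R$ are larger than those known under completeness, and we do not claim that they are optimal. Finally, for stationary policies in discounted MDPs we treat only the case of unique optimal actions (Appendix \ref{disc}).

\appendix
\section{Technical Lemmas}
We treat Theorems \ref{main} and \ref{adv} together, and call them the \emph{one-step case} and the \emph{trajectory case}. Call a stage-$h$ function \emph{representable} if it has the form $\phi_h^\top w+c$. Here $c=0$ in the one-step case, and $c$ is any bounded function of the state in the trajectory case. In both cases a representable $q$ has $w=\E[\phi_hq]$. In the trajectory case $c=\bar\pi_hq$.

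Below, \emph{closed} means closed under uniformly bounded pointwise limits. The representable functions form a closed linear space. We omit stage subscripts inside a backup when they are all $h+1$.

\begin{lemma}\label{basic}
The backup \eqref{backup} satisfies $V_h^T(0)=0$ and, for all $w,x\in\R^d$,
\begin{gather*}
\|V_h^T(w)-\phi_{\pi_h}^\top w\|_\infty\le\Gamma/T,\qquad \|V_h^T(w+x)-V_h^T(w)\|_\infty\le3\|\phi_h^\top x\|_\infty,\\
\|V_h^T(w+x)-V_h^T(w)-\nabla V_h^T(w)^\top x\|_\infty\le\tfrac12TR^2\|x\|^2 .
\end{gather*}
\end{lemma}
\begin{proof}
The ratio in \eqref{backup} lies in $[e^{-\Gamma},e^\Gamma]$. The Lipschitz bound follows from \eqref{grad}. The Hessian is $T$ times the difference of two covariance matrices of $\phi_h$, and each lies between $0$ and $R^2I$.
\end{proof}

For a bounded reward sequence $u$, let $Q^\sigma_{u,h}$ be the corresponding $Q$ functions. Call $u$ \emph{admissible} if they are representable for all $\sigma\in\Pi$. For such $u$, let $\W_h$ be the smallest closed affine set containing $\{Q^\sigma_{u,h}:\sigma\in\Pi\}$, and let $\D_h=\W_h-\W_h$. Then $\D_h$ is a closed linear space, and all members of $\W_h$ and $\D_h$ are representable.

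For $\sigma\in\Pi_{h+1}$, the map $q\mapsto u_h+P_h\sigma q$ is affine and preserves bounded pointwise limits. It sends $Q$ functions to $Q$ functions because $\Pi$ is a product. Hence
\begin{equation}\label{inv}
u_h+P_h\sigma\W_{h+1}\subseteq\W_h,\qquad P_h\sigma\D_{h+1}\subseteq\D_h .
\end{equation}

\begin{lemma}[Tilting]\label{tilt}
Let $q=\phi^\top w+c\in\W_{h+1}$, $\sigma\in\Pi_{h+1}$ and $T>0$. Then
\begin{itemize}
\item[(i)] $u_h+P_h\big[c+\frac1T\log\sigma(e^{T\phi^\top w})\big]\in\W_h$;
\item[(ii)] $P_h\big[(\phi_{\sigma[Tw]}-\phi_\sigma)^\top x\big]\in\D_h$ for every $x\in\R^d$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $J(t,\tau)=u_h+P_h\sigma[tw+\tau x]q$. By closure under tilts and \eqref{inv}, $J(t,\tau)\in\W_h$. The derivative of $\log\sigma(e^{t\phi^\top w})$ in $t$ is $\phi_{\sigma[tw]}^\top w$. So the function in (i) is $\frac1T\int_0^TJ(t,0)\,dt$, a bounded pointwise limit of averages of members of $\W_h$.

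The difference quotients of $J$ in $\tau$ are uniformly bounded and lie in $\D_h$. Thus $\partial_\tau J(t,0)\in\D_h$. By \eqref{sym}, the function in (ii) is $\int_0^T\partial_\tau J(t,0)\,dt$, which lies in $\D_h$ as a limit of Riemann sums.
\end{proof}

We compare the estimates with a reference sequence that depends on them. Let $u$ be admissible, and let $\hat w_1,\dots,\hat w_H$ be arbitrary vectors. Start with $q_H=u_H$. Given a representable $q_{h+1}=\phi^\top w_{h+1}+c_{h+1}$, define
\begin{align}
\Delta_{h+1}&=\hat w_{h+1}-w_{h+1},\qquad
\rho_{h+1}=V^T(\hat w_{h+1})-V^T(w_{h+1})-\nabla V^T(w_{h+1})^\top\Delta_{h+1},\nonumber\\
q_h&=u_h+P_h\big[c_{h+1}+V^T(\hat w_{h+1})-\phi_{\pi^0}^\top\Delta_{h+1}-\rho_{h+1}\big].\label{ref}
\end{align}

\begin{lemma}[Stability]\label{stab}
We have $q_h\in\W_h$ for all $h$, so the sequence is well defined. Suppose that $T=1/(2R^2B^2H^2\zeta)$ for some $\zeta>0$, and that
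\begin{equation}\label{star}
\|\Delta_k\|\le B\Big(H\zeta+\sum_{i>k}\|\rho_i\|_\infty\Big)\qquad\text{for all }k\ge h.
\end{equation}
Then, for all $k\ge h$, we have $\|\Delta_k\|\le2BH\zeta$ and $\|\rho_k\|_\infty\le\zeta$, and $\hat q_k:=\phi_k^\top\hat w_k+c_k$ satisfies $\|\hat q_k-Q^\pi_{u,k}\|_\infty\le\Lambda\zeta$.
\end{lemma}
\begin{proof}
Suppose $q_{h+1}\in\W_{h+1}$. By \eqref{grad}, the bracket in \eqref{ref} equals
\[
c+V^T(w)+(\phi_{\pi^0[Tw]}-\phi_{\pi^0})^\top\Delta-(\phi_{\pi[Tw]}-\phi_\pi)^\top\Delta .
\]
By \eqref{inv} and Lemma \ref{tilt}(i), $u_h+P_h[c+V^T(w)]$ is a combination of three members of $\W_h$ with coefficients $1,1,-1$. By Lemma \ref{tilt}(ii), the last two terms contribute a member of $\D_h$. Hence $q_h\in\W_h$.

If $\|\rho_i\|_\infty\le\zeta$ for all $i>k$, then \eqref{star} gives $\|\Delta_k\|\le2BH\zeta$. Lemma \ref{basic} then gives $\|\rho_k\|_\infty\le2TR^2B^2H^2\zeta^2=\zeta$. Backward induction proves both bounds.

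Since $\hat q_k=q_k+\phi_k^\top\Delta_k$, equation \eqref{ref} gives
\[
\hat q_k-u_k-P_k\pi\hat q_{k+1}=\phi_k^\top\Delta_k+P_k\big[V^T(\hat w_{k+1})-\phi_\pi^\top\hat w_{k+1}-\phi_{\pi^0}^\top\Delta_{k+1}-\rho_{k+1}\big].
\]
The right side is at most $4RBH\zeta+\zeta+\Gamma/T\le\Lambda\zeta/H$ in absolute value. The operator $P_k\pi$ does not increase the supremum norm, so summing over stages proves the last claim.
\end{proof}

Put $N=1$ in the one-step case and $N=H$ in the trajectory case, so that $\alpha=C_0R\sqrt{N\iota/K}$.
\begin{lemma}[Concentration]\label{conc}
Consider all responses $y$ obtained from those of the algorithm by substituting, for $\hat w_k$ and $\hat z_k^j$, any vectors with $\|\phi_k^\top w_k\|_\infty\le4H$ and $\|\phi_k^\top z_k\|_\infty\le4GH^2$. Let $b=NH$ for value responses and $b=NGH^2$ for gradient responses. If $R\alpha\le1$, then with probability at least $1-\delta$, simultaneously for all of them,
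\[
\|\LS_h[y]-\E[\phi_hy]\|\le\alpha b .
\]
On the same event, the sample mean of each version of $Y_0^j$ is within $\alpha b$ of its expectation.
\end{lemma}
\begin{proof}
By Lemma \ref{basic}, $|y|\le16b$. Each response depends on at most $2N$ vectors. Each vector ranges over a ball in a $d$-dimensional normed space, which has a net of relative accuracy $1/K$ and size at most $(3K)^d$. Passing to these nets changes $y$ by at most $16b/K$.

For fixed $y$ and a unit vector $x$, the variable $(x^\top\phi_h)y$ has second moment at most $(16b)^2$ and magnitude at most $16Rb$. Apply Bernstein's inequality, and take a union bound over $h$, $j$, the nets, and a $1/2$-net of the sphere of size $5^d$. Uniformly in $y$, the sample mean of $\phi_hy$ is then within
\[
Cb\Big(\sqrt{Nd\iota/K}+RNd\iota/K\Big)\le CbR\sqrt{N\iota/K}
\]
of its expectation. Here we used $d\le R^2$ and $R\alpha\le1$. The same argument, with $x^\top\phi_h$ replaced by $1$, handles $Y_0^j$.

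The matrices $\phi_h\phi_h^\top$ have norm and second moment at most $R^2$. The matrix Bernstein inequality \cite{tropp} therefore bounds the empirical covariances by $\|\hat\Sigma_h-I\|\le CR\sqrt{\iota/K}\le1/2$. The regression error is at most twice the sum of the displayed deviation and $16b\|\hat\Sigma_h-I\|$. This is at most $\alpha b$ if $C_0$ is large enough.
\end{proof}

\section{Proofs of Main Theorems}
\subsection{Proof of Theorems \ref{main} and \ref{adv}}
The condition on $K$ implies $R\alpha\le1$. We work on the event of Lemma \ref{conc}, and the rest of the argument is deterministic.

\paragraph{Step 1: the value pass.}
Apply \eqref{ref} with the admissible reward $u=r$ and with $\zeta=H\alpha$. This value of $\zeta$ matches $T$ in \eqref{par}. We prove \eqref{star} and $\|\phi_h^\top\hat w_h\|_\infty\le4H$ by backward induction on $h$. The induction hypothesis places the responses at stages $k\ge h$ within the scope of Lemma \ref{conc}. Let $n_k$ denote their regression errors.

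In the one-step case, multiply \eqref{ref} by $\phi_k$ and take expectations. This gives
\[
\Delta_k=M_k^{\pi^0}\Delta_{k+1}+\E[\phi_k\,\rho_{k+1}(s_{k+1})]+n_k,\qquad\|n_k\|\le\zeta .
\]
Unrolling the recursion and using Assumption \ref{anchor}(i) proves \eqref{star}.

In the trajectory case, $\phi_{\pi^0}=0$ and $c_{k+1}=\bar\pi q_{k+1}$. So \eqref{ref} is a Bellman equation for $\bar\pi$. Treating the vectors $\hat w_i$ as fixed, it gives $q_k=\E[Y_k-\sum_{i>k}\rho_i(s_i)\mid s_k,a_k]$. Therefore
\[
\Delta_k=\E\Big[\phi_k\sum_{i>k}\rho_i(s_i)\Big]+n_k,\qquad\|n_k\|\le H\zeta,
\]
which proves \eqref{star} with $B=1$.

In both cases Lemma \ref{stab} gives $\|\hat q_h-Q_h^\theta\|_\infty\le H\Lambda\alpha\le H$, so $\|\hat q_h\|_\infty\le2H$. The function $\phi_h^\top\hat w_h$ equals $\hat q_h$ in the one-step case and $\hat q_h-\bar\pi_h\hat q_h$ in the trajectory case. It is thus bounded by $4H$, which closes the induction. For all $h$ we obtain
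\begin{equation}\label{first}
\|\Delta_h\|\le2BH^2\alpha,\qquad\|\hat q_h-Q_h^\theta\|_\infty\le H\Lambda\alpha,\qquad\|q_h-Q_h^\theta\|_\infty\le2H\Lambda\alpha .
\end{equation}

\paragraph{Step 2: an admissible reward for the gradient.}
Using the reference sequence of Step 1, define
\[
u_h^j=P_h\big[(\partial_j\pi_{h+1})q_{h+1}\big]=P_h\big[\dot\phi_{j,h+1}^\top w_{h+1}\big].
\]
The second equality uses $\sum_a\partial_j\pi_{h+1}(a|s)=0$. With $q_{h+1}$ held fixed, $u_h^j$ is the $j$th partial derivative of $\theta\mapsto r_h+P_h\pi_{\theta,h+1}q_{h+1}$. By \eqref{inv}, this map takes values in the set $\W_h$ of the reward $r$. Its difference quotients are bounded, so $u_h^j\in\D_h$.

The second inclusion in \eqref{inv} now shows, by backward induction, that $Q^\sigma_{u^j,h}\in\D_h$ for all $\sigma\in\Pi$. Hence $u^j$ is admissible. By \eqref{gb} and \eqref{first},
\begin{equation}\label{second}
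\|Q^\pi_{u^j,h}-\partial_jQ_h^\theta\|_\infty\le2GH^2\Lambda\alpha .
\end{equation}

\paragraph{Step 3: the gradient pass.}
Apply \eqref{ref} to the reward $u^j$ and the vectors $\hat z_h^j$, with parameter $T'$ and $\zeta'=3GRBH^2\alpha$. Mark the resulting objects with a superscript $j$. The algorithm uses $\dot\phi_j^\top\hat w$ where $u^j$ uses $\dot\phi_j^\top w$. By \eqref{first}, these differ by at most $2GRBH^2\alpha$ per stage. Together with the regression error $NGH^2\alpha$, this contributes at most $N\zeta'$ to $n_k$.

The induction of Step 1 therefore applies with $\zeta'$ in place of $\zeta$. Combined with \eqref{second}, it gives
\begin{equation}\label{third}
\|\hat q_h^j-\partial_jQ_h^\theta\|_\infty\le\Lambda\zeta'+2GH^2\Lambda\alpha\le5GRBH^2\Lambda\alpha\le GH^2 .
\end{equation}
In particular $\|\phi_h^\top\hat z_h^j\|_\infty\le4GH^2$, as that induction requires.

\paragraph{Step 4: the output.}
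We have $\partial_jv_\theta=\E_\xi[(\partial_j\pi_1)Q_1^\theta+\pi_1\partial_jQ_1^\theta]$. Put $\tilde g_j=\E_\xi[(\partial_j\pi_1)\hat q_1+\pi_1\hat q_1^j]$. By \eqref{first} and \eqref{third},
\[
|\tilde g_j-\partial_jv_\theta|\le GH\Lambda\alpha+5GRBH^2\Lambda\alpha\le6GRBH^2\Lambda\alpha .
\]
In the one-step case $\hat g_j=\tilde g_j$ and $\hat q_h=\phi_h^\top\hat w_h$. This proves Theorem \ref{main}.

In the trajectory case, unrolling \eqref{ref} gives
\[
\E Y_0^j=\tilde g_j+\E_\xi\big[V_1^{T'}(\hat z_1^j)-\phi_{\pi_1}^\top\hat z_1^j\big]+\sum_{k\ge2}\E\big[\dot\phi_{j,k}^\top\Delta_k+\rho_k^j\big].
\]
The last two terms total at most $\Gamma/T'+2H\zeta'$ in absolute value, and the sample mean adds at most $H\zeta'$. Thus $|\hat g_j-\tilde g_j|\le2\Lambda\zeta'=6GRH^2\Lambda\alpha$. This proves Theorem \ref{adv}. \qed

\subsection{Proof of Theorem \ref{conv}}
Take $u=r$, and let $Q^*$ and $\pi^*$ be the optimal $Q$ function and policy. Clearly $Q_H^*\in\W_H$. Suppose $Q_{h+1}^*=\phi^\top w^*\in\W_{h+1}$. For every $\sigma\in\Pi_{h+1}$, full support and uniqueness give $\sigma[Tw^*]\to\pi^*_{h+1}$ pointwise as $T\to\infty$. Passing to the limit in \eqref{inv} shows $Q_h^*\in\W_h$, so this holds at every stage.

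Passing to the limit in Lemma \ref{tilt}(ii) shows $P_h[(\phi_{\pi^*}-\phi_\sigma)^\top x]\in\D_h$. Subtracting the same expression for $\sigma'$ gives
\begin{equation}\label{diff}
P_h\big[(\phi_\sigma-\phi_{\sigma'})^\top x\big]\in\D_h\subseteq\F_h\qquad\text{for all }x\in\R^d .
\end{equation}

For the second claim, let $\pi^0$ satisfy Assumption \ref{anchor}(i), write $M_i=M_i^{\pi^0}$, and let $\sigma\in\Pi$. Then
\[
M_h^\sigma\cdots M_{k-1}^\sigma=M_h\cdots M_{k-1}+\sum_{i=h}^{k-1}M_h^\sigma\cdots M_{i-1}^\sigma(M_i^\sigma-M_i)M_{i+1}\cdots M_{k-1}.
\]
Apply the $i$th summand to a unit vector. The factors on the right produce a vector $x$ with $\|x\|\le B$. By \eqref{diff}, $(M_i^\sigma-M_i)x$ is the coefficient of a function in $\D_i$ with supremum norm at most $2RB$. By \eqref{inv}, the remaining factors act on this coefficient exactly as the transition operators of $\sigma$ act on the function. These operators do not increase its supremum norm. So each summand has norm at most $2RB$, and the total is at most $B+2RHB\le3RHB$. \qed

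\subsection{Proof of Theorem \ref{lower}}
In both constructions the rewards are Bernoulli, and the first MDP has $\eta_h=0$ for all $h$.

\paragraph{Case (a).}
Let $\mathcal S=\{-1,0,1\}$, $\mathcal A=\{-1,1\}$, $\phi=(1,s,a)$ and $y=s-a/2$. The next state is $\mathrm{sign}(y)$ with probability $3/4$, and $0$ otherwise. The initial law is $(3/8,1/4,3/8)$. In the second MDP let $\eta_h=\frac12(2/3)^h$ for $h\le H$, and $\eta_{H+1}=0$. The mean reward is
\[
r_h=\tfrac12+\eta_hy-\tfrac34\eta_{h+1}\,\mathrm{sign}(y)\in[0,1].
\]
Log-linear policies ignore the state, so backward induction gives $Q_h^\theta=\eta_hy+\text{const}\in\F_h$. Telescoping gives $v_\theta=H/2-\frac12\sum_h\eta_h\tanh\theta_{h,3}$. At the target $\theta=0$, the derivative in $\theta_{1,3}$ is $0$ in the first MDP and $-1/6$ in the second.

The behavior policy is uniform at $s=0$. At $s=\pm1$ it takes the \emph{rare} action $a=-s$ with probability $4^{-H}$. By symmetry, the state law is the same at every stage. Each of the four pairs without a rare action has probability at least $1/8$, and their features span $\R^3$. So $R\le C$. On these pairs $|y|=1/2$. Hence $r_h=1/2$ for $h<H$, and $r_H=(1\pm\eta_H)/2$.

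\paragraph{Case (b).}
Let $\mathcal S=\{\pm\mathbf e_1,\pm\mathbf e_2\}\subset\R^2$ and $\mathcal A=\mathcal S\cup\{\star\}$, with initial state $\mathbf e_2$. Let $\phi=(1,f)$, where $f(s,a)=a$ for $a\in\mathcal S$ and $f(s,\star)=(s^{(1)},2s^{(2)})$. In the second MDP let $\eta_h=2^{-h}$. Put $y_h=f^{(1)}+\eta_hf^{(2)}\in[-1,1]$.

An action $a\in\mathcal S$ leads to state $a$. The action $\star$ leads to a state in $\{\pm\mathbf e_1\}$ with mean $y_h\mathbf e_1$. The only reward is $r_H=(1+y_H)/2$. A policy in the class takes $\star$ with probability $p_h=1/(1+e^{-\theta_h})$, and is otherwise uniform on $\mathcal S$. Since $2\eta_{h+1}=\eta_h$, backward induction gives
\[
Q_h^\theta=\tfrac12+\tfrac12\,y_h\prod_{k>h}p_k\in\F_h,\qquad v_\theta=\tfrac12+\eta_1\prod_{k=1}^Hp_k .
\]
The target has $p_1=1/2$ and $p_k=1-1/H$ for $k\ge2$. Then $\partial_1v_\theta$ is $0$ in the first MDP and at least $1/(8e)>1/25$ in the second. The behavior policy has $p_h=4^{-H}$, so $\star$ is rare, and the other four actions give $R\le C$. On those four actions the MDPs differ only in the last reward after $a=\pm\mathbf e_2$, whose mean is $(1\pm\eta_H)/2$.

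\paragraph{Indistinguishability.}
In both cases the bounds on $G$ and on the log ratio are immediate. Setting the probability of the rare actions to zero changes each data law by at most $KH4^{-H}$ in total variation. The two modified laws have Kullback--Leibler divergence at most $K\eta_H^2\le K2^{-H}$. By Pinsker's inequality, for $K\le2^H/8$ the original laws are within
\[
2KH4^{-H}+\sqrt{K2^{-H}/2}\le3/8
\]
in total variation. The two gradients differ by more than $1/25$ in one coordinate. So the two error probabilities sum to at least $5/8$. \qed

\section{Missing Proofs}
\subsection{Proof of Proposition \ref{local}}
For complex parameters with $\|\mathrm{Im}\,\theta_h\|<1/R$, every term of the softmax denominator has argument in $(-1,1)$. The policy weights are therefore holomorphic, with $\ell_1$ norm at most $1/\cos1$. Bounded integration preserves holomorphy, so
\[
\theta\mapsto Q_h^\theta(s,a)-\phi_h(s,a)^\top\E[\phi_hQ_h^\theta]
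\]
is real analytic on $\R^{dH}$. It vanishes on an open set, hence everywhere. The log-linear class is a product and is closed under tilts. \qed

\subsection{Proof of Proposition \ref{clone}}
Under $\bar\pi$ we have $M_h^{\bar\pi}=\E[\phi_h\phi_{h+1}^\top]$, whose norm is at most $1$ by Cauchy--Schwarz. Also $\|M_h^{\pi^0}-M_h^{\bar\pi}\|\le R^2\,\E\|\pi^0_{h+1}-\bar\pi_{h+1}\|_1\le1/H$. This gives $B\le(1+1/H)^H\le3$.

For the last claim we use the following standard guarantee \cite{sco}. For convex $L'$-Lipschitz losses on a ball of radius $D$, averaged projected stochastic gradient descent on $n$ samples has excess risk at most $CL'D\sqrt{\log(2/\delta)/n}$ with probability $1-\delta$.

Apply it at each stage to the log loss, which is convex and $2L$-Lipschitz, with failure probability $\delta/H$. The excess risk is $\E\,\mathrm{KL}(\bar\pi_h\|\pi^0_h)$, and the stated sample size makes it at most $1/(2R^4H^2)$. The inequalities of Pinsker and Jensen then give the required $\ell_1$ bound. The same Lipschitz bound gives $\Gamma\le4LD$. \qed

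\section{Extension to Time-homogeneous Discounted MDP}\label{disc}
Theorem \ref{conv} has an analogue for stationary policies, where no product structure is available. Let the discount be $\gamma\in(0,1)$, and let $\pi_\theta\propto\exp(\phi^\top\theta)$ with a single $\theta\in\R^d$. We observe $n$ independent transitions $(s,a,r,s')$, with $(s,a)$ drawn from an invariant law of an unknown policy $\pi_{\bar\theta}$. Assumption \ref{bound} is in force with $\Sigma=I$. Put
\[
A_\theta=\E\big[\phi(\phi-\gamma\phi_{\pi_\theta}(s'))^\top\big],\qquad b=\E[\phi r],\qquad\nu_\theta=\E_\xi\phi_{\pi_\theta}.
\]
Discounted FPG returns $\hat g=\nabla_\theta(\nu_\theta^\top\hat A_\theta^{-1}\hat b)$, where hats denote sample means.

\begin{theorem}
Suppose that $Q^\theta\in\F$ for all $\theta\in\R^d$, and that optimal actions are unique. Then $\|A_\theta^{-1}\|\le\kappa:=2R/(1-\gamma)^2$ for every $\theta$. Let $\beta=CR^2\sqrt{\log(2d/\delta)/n}$. If $\kappa\beta\le1/2$, then for each fixed $\theta$, with probability at least $1-\delta$,
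\[
\max_j|\hat g_j-\partial_jv_\theta|\le CGR^2\kappa^3\beta .
\]
\end{theorem}
\begin{proof}
Write $Q^\theta=\phi^\top w(\theta)$ and $P_\theta=P\pi_\theta$. The vector field $w(\theta)=\E[\phi(I-\gamma P_\theta)^{-1}r]$ is smooth and bounded, so its flow $\Phi_t$ consists of diffeomorphisms. Define
\[
\Psi(\theta)=\phi^\top\theta-\gamma P\log\sum_ae^{\phi(\cdot,a)^\top\theta}.
\]
Its derivative in direction $x$ is $(I-\gamma P_\theta)\phi^\top x$. Taking $x=w(\theta)$ and integrating gives
\begin{equation}\label{flow}
\Psi(\Phi_t\theta)=\Psi(\theta)+tr .
\end{equation}
This is the central-path property of the natural gradient flow \cite{muller}. Differentiating \eqref{flow} in $\theta$ shows that the $d$-dimensional space $(I-\gamma P_\theta)\F$ is constant along the flow.

Equation \eqref{flow} is also a soft Bellman equation. By contraction,
\[
\|\phi^\top\Phi_t\theta-tQ^*\|_\infty\le\frac{\|\Psi(\theta)\|_\infty+\log|\mathcal A|}{1-\gamma}.
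\]
Hence $\pi_{\Phi_t\theta}\to\pi^*$ pointwise, and $(I-\gamma P_\theta)\F$ contains $(I-\gamma P\pi^*)\F$. Both spaces have dimension $d$, so they are equal. In particular, the space does not depend on $\theta$.

Given $x$, choose $x'$ with $(I-\gamma P_\theta)\phi^\top x=(I-\gamma P_{\bar\theta})\phi^\top x'$. Then $A_\theta x=A_{\bar\theta}x'$. Invariance of the data law and Cauchy--Schwarz give $\|A_{\bar\theta}^{-1}\|\le1/(1-\gamma)$. Therefore
\[
\|x\|\le\|\phi^\top x\|_\infty\le\frac{2R\|x'\|}{1-\gamma}\le\kappa\|A_\theta x\| .
\]

Realizability now gives $v_\theta=\nu_\theta^\top A_\theta^{-1}b$ for all $\theta$, so
\[
\partial_jv_\theta=(\partial_j\nu_\theta)^\top A_\theta^{-1}b-\nu_\theta^\top A_\theta^{-1}(\partial_jA_\theta)A_\theta^{-1}b .
\]
The estimator obeys the same formula with sample means. By the matrix Bernstein inequality, the errors in $\hat A_\theta$, $\hat b$ and $\partial_j\hat A_\theta$ are at most $\beta$, $\beta$ and $G\beta$. Hence $\|\hat A_\theta^{-1}\|\le2\kappa$ and $\|\hat A_\theta^{-1}-A_\theta^{-1}\|\le2\kappa^2\beta$. We also have $\|\nu_\theta\|\le R$, $\|b\|\le1$, and $\|\partial_j\nu_\theta\|,\|\partial_jA_\theta\|\le GR$. Replacing one factor at a time proves the bound.
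\end{proof}

\end{document}
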